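\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CL}{\operatorname{CL}}

\title{Dynamic DP-SGD with Exact Gaussian Differential Privacy\\ and $\widetilde O(N^{3/2}+N^2/d)$ Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du et al.\ prove a utility guarantee for minibatch DP-SGD with varying clipping thresholds and noise powers. Their noise is calibrated by a central limit theorem (CLT) for Gaussian differential privacy (GDP). This calibration is only an approximation, and the algorithm need not have the nominal GDP guarantee. We make the guarantee exact. It suffices to increase the noise by a factor arbitrarily close to one, to release one model on a grid, and to replace it by a random grid point with small probability. The only further condition is a noise multiplier of order $d^{1/4}$, up to logarithms, in dimension $d$. The schedule may be chosen adaptively. For $N$ records and a constant privacy budget, this gives squared gradient norm $O(\sqrt d/N)$ under exact GDP with $\widetilde O(N^{3/2}+N^2/d)$ gradient evaluations. The best exact method we know of at this accuracy is full-batch descent, which uses $N^2/\sqrt d$. We obtain a polynomial saving also at the faster rate $(\sqrt d/N)^{4/3}$ that is known for smooth per-sample losses.
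\end{abstract}

\section{Introduction}
Differentially private SGD (DP-SGD) \citep{abadi} samples a minibatch, clips each gradient and adds Gaussian noise. Sampling saves computation, and it also reduces the privacy cost of a step. Gaussian differential privacy \citep{dong} describes the total cost by one number $\mu$, and a CLT gives a formula for it \citep{bu}.

\citet{du} extend this formula to dynamic DP-SGD, in which the clipping threshold and the noise change from step to step. Their main theorem bounds the average squared gradient norm by $O(1/(N\mu))$ plus a clipping bias, with the dependence on the dimension suppressed. The $\mu$ in that theorem is the value given by the CLT, and it is not a privacy guarantee of the algorithm. GDP constrains all events, however rare, and on very rare events sampling gives almost no protection. An exact guarantee at the same accuracy has therefore required full batches.

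We show that minibatches suffice. Our contributions are as follows.
\begin{itemize}
\item We prove a finite-step form of the extended CLT (Theorem~\ref{thm:clt}). It has the sharp leading constant and an exponentially small error. All parameters may depend on earlier updates.
\item We remove the error by a simple release step (Corollary~\ref{cor:release}). The condition this requires on the noise multiplier is sharp up to logarithms (Proposition~\ref{prop:sharp}).
\item Under the assumptions of \citet{du}, we prove their utility guarantee with exact $\mu$-GDP (Theorem~\ref{thm:main}). The leading constant is that of the full-batch bound, and the gradient count is polynomially smaller in a range of dimensions. For example, at $d=\sqrt N$ it falls from $N^{7/4}$ to $\widetilde O(N^{3/2})$. Theorem~\ref{thm:vr} gives a similar saving for variance reduction.
\end{itemize}
Table~\ref{tab:compare} compares the bounds. We do not improve the known accuracy exponents. The gain over \citet{du} is an exact privacy guarantee, and the gain over exact methods is in computation.

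\begin{table}[t]
\centering
\caption{Expected gradient evaluations at a constant privacy budget, up to logarithms.}
\label{tab:compare}
\small
\begin{tabular}{lllll}
\toprule
Smoothness & $\E\|\nabla L\|^2$ & Method & Privacy & Gradients\\
\midrule
average loss & $\sqrt d/N$ & minibatch DP-SGD & $(\epsilon,\delta)$ & $N^{3/2}d^{-1/4}+N^2/d$\\
 & & full-batch descent & exact GDP & $N^2/\sqrt d$\\
 & & \textbf{Theorem~\ref{thm:main}} & exact GDP & $N^{3/2}+N^2/d$\\
\midrule
each loss & $(\sqrt d/N)^{4/3}$ & \citet{arora} & $(\epsilon,\delta)$ & $N^{5/3}d^{-1/3}+N^2/d$\\
 & & the same, full batch & exact GDP & $N^{7/3}d^{-2/3}$\\
 & & \textbf{Theorem~\ref{thm:vr}} & exact GDP & $N^{5/3}d^{-1/12}+N^2/d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Gaussian Differential Privacy and Dynamic DP-SGD}
Two data sets are neighbors if one is obtained from the other by adding a record. The number $N$ that normalizes the updates is a public constant. Let $\Phi$ be the standard normal distribution function, and put
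\[
\Psi_\mu(q)=\Phi\big(\Phi^{-1}(q)+\mu\big),\qquad q\in[0,1].
\]
\begin{definition}
A mechanism $M$ is $(\mu,\delta)$-GDP if, for every ordered pair of neighbors $X,X'$ and every event $S$,
\[
\PP(M(X)\in S)\le\Psi_\mu\big(\PP(M(X')\in S)\big)+\delta .
\]
It is $\mu$-GDP if this holds with $\delta=0$.
\end{definition}
The case $\delta=0$ is the notion of \citet{dong}, and is what we mean by exact GDP. Our accounting applies to the following class of algorithms.

\begin{definition}
A \emph{dynamic protocol} has $T$ steps. At step $t$ it uses $y_1,\dots,y_{t-1}$ and data-independent coins to choose $p_t\in(0,1]$, $C_t\ge0$, $\sigma_t>0$, and a map $v_t$ from records to $\mathbb R^d$ with $\|v_t(x)\|\le C_t$. Each record enters the batch $X_t$ independently with probability $p_t$, and the protocol observes
\[
y_t=\sum_{x\in X_t}v_t(x)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma_t^2I).
\]
The \emph{transcript} consists of the coins and $y_1,\dots,y_T$. We write $\mu_t=C_t/\sigma_t$, so that $1/\mu_t$ is the noise multiplier.
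\end{definition}

The objective is $L(\theta)=\frac1N\sum_{i=1}^Nf(\theta,x_i)$. Dynamic DP-SGD uses $v_t(x)=\CL(g_x;C_t)$, where $g_x=\nabla f(\theta_t,x)$ and $\CL(g;C)=g\min\{1,C/\|g\|\}$. For a fixed rate $p$ and a schedule chosen in advance, the extended CLT of \citet{du} assigns it the budget
\begin{equation}\label{eq:clt}
\mu_{\rm tot}=p\Big(\sum_{t=1}^T(e^{\mu_t^2}-1)\Big)^{1/2}.
\end{equation}
Their Theorem~1 then gives $\frac1T\sum_t\E\|\nabla L(\theta_t)\|^2=O(1/(N\mu_{\rm tot}))+\text{bias}$. Its proof counts the noise energy as $\sigma_t^2$, whereas $\E\|\xi_t\|^2=d\sigma_t^2$. With this factor restored and the step size retuned, the rate is $\sqrt d/(N\mu_{\rm tot})$.

\medskip\noindent\textbf{Motivation.}
The factor $p$ in \eqref{eq:clt} reflects the adversary's uncertainty about whether a record was sampled. That uncertainty disappears in a step whose noise is strongly aligned with the record's gradient. Such steps are rare, but a run with many of them violates the GDP bound. Cycling through disjoint batches avoids the problem, but it replaces $p$ by $\sqrt p$ and so loses accuracy. We observe that a violation needs \emph{many} aligned steps. Its probability is then small enough to be hidden by a slight randomization of the released model.

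\section{Exactly Private Dynamic DP-SGD}
\subsection{A Finite-Step CLT for GDP}
The following theorem is proved in Appendix~\ref{app:clt}.

\begin{theorem}\label{thm:clt}
Let $\gamma\in(0,1]$ and $\nu,m>0$, with $m^2\le\gamma^2/(16\log(eT))$. Suppose that every run of a dynamic protocol satisfies
\begin{equation}\label{eq:budget}
\sum_{t=1}^Tp_t^2\mu_t^2\le\nu^2,\qquad\text{and}\qquad \mu_t\le m\ \text{ whenever }p_t<1 .
\end{equation}
Then its transcript is $(e^{2\gamma}\nu,\delta)$-GDP with
\[
\delta=\exp\Big(-\frac{\gamma^3\nu^2}{8m^4}\Big).
\]
\end{theorem}

Since $\mu_t^2\le e^{\mu_t^2}-1$, we may take $\nu=\mu_{\rm tot}$ from \eqref{eq:clt}. The fourth power of $m$ is the source of our saving. One aligned step has probability $e^{-\Omega(1/m^2)}$ and uses at most $m^2$ of the squared budget, so about $\nu^2/m^2$ such steps can be tolerated.

\subsection{The Release Step}
Let $W$ be a function of the transcript with values in a public set $\mathcal G$ of size $J\ge2$. The \emph{$\beta$-mixed release} of $W$ outputs a uniform element of $\mathcal G$ with probability $\beta$, and outputs $W$ otherwise. For a target budget $\mu>0$ and $\gamma\in(0,1]$, define
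\begin{equation}\label{eq:mstar}
\nu=e^{-2\gamma}\mu,\qquad
K=\log\frac{2J}{\beta\min\{\mu,1\}},\qquad
m_*^2=\min\Big\{\frac{\gamma^2}{16\log(eT)},\ \frac{\gamma^{3/2}\nu}{\sqrt{8K}}\Big\}.
\end{equation}

\begin{corollary}\label{cor:release}
If \eqref{eq:budget} holds with this $\nu$ and with $m=m_*$, then the $\beta$-mixed release of $W$ is $\mu$-GDP.
\end{corollary}

The proof is in Appendix~\ref{app:release}. A grid in $\mathbb R^d$ has $K=\widetilde O(d)$. For fixed $\gamma$ and $\mu\le\sqrt d$, a noise multiplier of order $d^{1/4}/\sqrt\mu$, up to logarithms, is therefore enough. The next statement, proved in Appendix~\ref{app:sharp}, shows that the corollary needs such a condition.

\begin{proposition}\label{prop:sharp}
Let $p\in(0,1]$, $0<m\le\mu$, $T\ge9\mu^2/m^2$ and $0<\beta\le1/2$. Define $\lambda$ by $\Phi(-\lambda)=\beta/J$. If
\[
\lambda\ge6\mu\qquad\text{and}\qquad m^2>\frac{20\mu\log(2/p)}{\lambda},
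\]
then there are a protocol with $p_t=p$ and $\mu_t=m$, and a function $W$ of its transcript, whose $\beta$-mixed release is not $\mu$-GDP. The protocol is DP-SGD on linear losses.
\end{proposition}

Here $\lambda\sim\sqrt{2\log(J/\beta)}$, so the threshold $m^2\approx\mu/\sqrt K$ in \eqref{eq:mstar} is sharp up to logarithms.

The proposition also shows why a release step is needed. For $T\ge10$, take $\mu=m\sqrt{T/10}$ and let $J$ be large. The release is a post-processing of the sequence of iterates, so that sequence is not $m\sqrt{T/10}$-GDP. The calibration in Corollary~2 of \citet{du} assigns it the budget $pm\sqrt{2T}$, which is smaller whenever $p\le1/5$.

\subsection{The Algorithm}
Let $R_h$ round each coordinate independently to one of the two nearest multiples of $h$, with probabilities that preserve its expectation. Algorithm~\ref{alg:main} rounds every update, so the iterates stay on a grid.

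\begin{algorithm}[h]
\caption{Dynamic DP-SGD with a mixed release}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initial point $\theta_1$, step size $\eta$, horizon $T$, grid width $h$, radius $D\ge h$, mixing probability $\beta$.
\FOR{$t=1,\dots,T$}
\STATE Choose $p_t,C_t,\sigma_t$, possibly using $y_1,\dots,y_{t-1}$.
\STATE Sample $X_t$ at rate $p_t$ and set $y_t=\sum_{x\in X_t}\CL(g_x;C_t)+\xi_t$, with $\xi_t\sim\mathcal N(0,\sigma_t^2I)$.
\STATE Set $\theta_{t+1}=\theta_t+R_h\big(-\eta y_t/(p_tN)\big)$.
\ENDFOR
\STATE Let $\mathcal G=\theta_1+(h\mathbb Z\cap[-D,D])^d$ and draw $\tau$ uniformly from $\{1,\dots,T\}$.
\STATE Set $W=\theta_\tau$ if $\theta_\tau\in\mathcal G$, and $W=\theta_1$ otherwise.
\STATE Output the $\beta$-mixed release $\widehat\theta$ of $W$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark on other optimizers:}
Corollary~\ref{cor:release} does not depend on the update rule. It covers DP-Adam and any other method that forms a model in $\mathcal G$ from the noisy sums.

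\section{Theoretical Analysis}
Assume that $\|\nabla f(\theta,x_i)\|\le G$ for all $\theta$ and $i$, and that $L(\theta_1)-\inf L\le\Delta$. Assume also that, for a positive semidefinite matrix $H$ of operator norm $Q>0$,
\begin{equation}\label{eq:smooth}
L(\theta')\le L(\theta)+\langle\nabla L(\theta),\theta'-\theta\rangle+\tfrac12(\theta'-\theta)^\top H(\theta'-\theta).
\end{equation}
Write $d_H=\operatorname{tr}(H)/Q\in[1,d]$. The setting of \citet{du} is $H=QI$, where $d_H=d$. The individual losses need not be smooth. These assumptions are used only for utility.

Let $b_t=\frac1N\sum_i(\|g_{x_i}\|-C_t)_+$ be the average length removed by clipping at step $t$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\mu>0$ and $\gamma\in(0,1/20]$.

\emph{(i)} Suppose that $\eta\le\gamma/Q$ and that the schedule satisfies \eqref{eq:budget} with $\nu$ and $m=m_*$ from \eqref{eq:mstar}. Then Algorithm~\ref{alg:main} is $\mu$-GDP, and
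\begin{align}
\frac{1-\gamma}{T}\sum_{t=1}^T\E\|\nabla L(\theta_t)\|^2
\le{}&\frac{\Delta}{\eta T}
+\frac{\eta Q}{2T}\sum_{t=1}^T\E\Big[\frac{(1-p_t)C_t^2}{p_tN}+\frac{d_H\sigma_t^2}{p_t^2N^2}\Big]\nonumber\\
&+\frac{Qd_Hh^2}{8\eta}+\underbrace{\frac1{2\gamma T}\sum_{t=1}^T\E\, b_t^2}_{\text{bias term}}.\label{eq:general}
\end{align}

\emph{(ii)} Put $\alpha^2=G\sqrt{2Q\Delta d_H}/(N\mu)$, and suppose that $\alpha\le G$. With the parameters in \eqref{eq:par1}--\eqref{eq:par3}, Algorithm~\ref{alg:main} is $\mu$-GDP, takes $T=\lceil2Q\Delta/(\gamma\alpha^2)\rceil$ steps, and satisfies
\begin{equation}\label{eq:rate}
\E\|\nabla L(\widehat\theta)\|^2\le(1+7\gamma)\,\frac{G\sqrt{2Q\Delta d_H}}{N\mu}.
\end{equation}
It evaluates at most $NT$ per-sample gradients. For fixed $G,Q,\Delta,\gamma$ and $\mu\le\sqrt d$, the expected number is
\begin{equation}\label{eq:cost}
O\Big(N^{3/2}\mu\,(d/d_H)^{1/4}\sqrt{\log(2Nd)}+\frac{N^2\mu^2}{d_H}\Big).
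\end{equation}
\end{theorem}

If $\alpha>G$, the initial point already satisfies \eqref{eq:rate}.

\medskip\noindent\textbf{Remark on the convergence rate:}
The quantity $\alpha^2$ is the bound that the standard analysis gives for full-batch $\mu$-GDP descent as the step size tends to zero. Sampling, rounding and mixing together increase it by a factor of at most $1+7\gamma$. The dimension-free rate $O(1/(N\mu))$ stated by \citet{du} holds when $d_H=O(1)$.

\medskip\noindent\textbf{Remark on the gradient count:}
Full-batch descent uses $\Theta(N^2\mu/\sqrt{d_H})$ gradients. Up to logarithms, \eqref{eq:cost} is smaller by the factor
\[
\min\Big\{\frac{\sqrt{d_H}}{\mu},\ \frac{\sqrt N}{(d\,d_H)^{1/4}}\Big\}.
\]
For $H=QI$, this is a saving throughout $\mu^2\ll d\ll N$. If moreover $d\le\mu\sqrt N$, the count is $\widetilde O(\alpha^{-4})$, which is the usual count for non-private SGD. When $d_H\ll d$, the saving extends to models with more parameters than records.

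\medskip\noindent\textbf{Remark on gradient clipping:}
Let $P_t(C_t)$ be the fraction of clipped gradients. The bias term of \citet{du} is the average of $\|\nabla L(\theta_t)\|P_t(C_t)G$. Ours is quadratic in $b_t\le P_t(C_t)(G-C_t)_+$. Both vanish at $C_t=G$, which is the choice in part~(ii).

\medskip
When each loss is smooth, one can privatize gradient differences, as \citet{arora} do. The clipping threshold is then proportional to the length of the last update, so the schedule is adaptive. Appendix~\ref{app:vr} applies Corollary~\ref{cor:release} to this method.

\begin{theorem}\label{thm:vr}
Suppose in addition that each $\nabla f(\cdot,x_i)$ is $Q$-Lipschitz. There is a $\mu$-GDP algorithm with
\[
\E\|\nabla L(\widehat\theta)\|^2=O\Big((Q\Delta G)^{2/3}\Big(\frac{\sqrt d}{N\mu}\Big)^{4/3}+\frac{G^2d}{N^2\mu^2}\Big).
\]
For fixed $G,Q,\Delta$ and $\mu\le\sqrt d$, it evaluates $\widetilde O(N^{5/3}\mu^{7/6}d^{-1/12}+N^2\mu^2/d)$ per-sample gradients in expectation.
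\end{theorem}

For constant $\mu$, this improves on the full-batch count $N^{7/3}d^{-2/3}$ whenever $d\ll N^{8/7}$.

\section{Related Work}
\noindent\textbf{DP-SGD algorithms.}
The rate $\sqrt d/N$ for the squared gradient norm goes back to \citet{zhang} and \citet{wang}. \citet{ma} replace the dimension by a Hessian trace, as we do in \eqref{eq:smooth}. For smooth per-sample losses, \citet{arora} and \citet{trancutkosky} obtain the exponent $4/3$; the latter use $O(N^{7/3}\epsilon^{4/3}d^{-2/3})$ gradients. The estimator in Theorem~\ref{thm:vr} is that of \citet{arora}, based on SPIDER \citep{fang}, and our contribution there is the exact guarantee with minibatches. \citet{lowy} obtain better accuracy in low dimension by a warm start that takes exponential time. \citet{menart} prove gradient lower bounds for methods that access the data through private oracles.

\medskip\noindent\textbf{Privacy accounting.}
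The failure of subsampling to amplify concentrated privacy led \citet{bun} to truncated concentrated DP. Their bound for the subsampled Gaussian mechanism has a tail with the same dependence on $m$ as Theorem~\ref{thm:clt}, up to logarithms, but loses a constant factor in the budget. \citet{gomez} compute GDP summaries of DP-SGD numerically. \citet{tran} give an approximate GDP filter for fully adaptive subsampled steps, whose error vanishes asymptotically. Corollary~\ref{cor:release} needs an error exponentially small in $d$. Our proof combines the likelihood ratio formula of \citet{kailath} with the Brownian view of fully adaptive Gaussian composition \citep{smith,koskela}.

\medskip\noindent\textbf{Removing the additive error.}
Mixing with a uniform distribution is a known way to remove a tiny $\delta$. \citet{lin25} develop it into a conversion from approximate to pure DP and apply it to DP-SGD, where pure DP replaces $\sqrt d$ by $d$ in the accuracy. \citet{lin24} perturb approximate MCMC samples to obtain pure and Gaussian DP. With GDP as the target, our mixing step leaves the accuracy essentially unchanged and affects only the batch size.

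\section{Conclusions}
The CLT calibration of dynamic DP-SGD becomes an exact GDP guarantee for the released model once the noise multiplier is of order $d^{1/4}$, up to logarithms. This gives the full-batch accuracy with polynomially fewer gradients in the ranges stated above. Proposition~\ref{prop:sharp} shows that our accounting condition is sharp, but it is not a lower bound for all optimizers. We leave open whether exact GDP must cost more gradients than $(\epsilon,\delta)$-DP, and whether minibatches can help when $H=QI$ and $d\ge N$.

\appendix
\section{Appendix}
\subsection{GDP Preliminary}\label{app:pre}
We use two elementary facts. First, $\Psi_\mu$ is increasing and concave, since $\Psi_\mu'(q)=\exp(-\mu\Phi^{-1}(q)-\mu^2/2)$. The concave function $\Psi_\mu(u)-u$ vanishes at $0$ and $1$, and equals $\Phi(\mu)-1/2$ at $1/2$. Hence
\begin{equation}\label{eq:gap}
\Psi_\mu(u)-u\ge(2\Phi(\mu)-1)\min\{u,1-u\}\ge\tfrac12\min\{\mu,1\}\min\{u,1-u\}.
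\end{equation}
The last step uses the concavity of $\Phi$ on $[0,\infty)$ and $2\Phi(1)-1>1/2$.

Second, suppose that $\Xi\sim\mathcal N(0,\mu^2)$ under $\PP_0$, and let $d\widetilde\PP=e^{\Xi-\mu^2/2}\,d\PP_0$. Then $\Xi\sim\mathcal N(\mu^2,\mu^2)$ under $\widetilde\PP$. The Neyman--Pearson lemma gives, for every event $S$,
\begin{equation}\label{eq:np}
\widetilde\PP(S)\le\Psi_\mu(\PP_0(S)),\qquad \PP_0(S)\le\Psi_\mu(\widetilde\PP(S)).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}
Fix neighbors $X$ and $X\cup\{x^*\}$, and put $\mu=e^{2\gamma}\nu$.

\paragraph{Step 1: a continuous-time representation.}
Let $\omega$ consist of the coins of the protocol, independent uniform variables $U_{t,x}\in[0,1]$ for $x\in X$, and independent vectors $Z_t\sim\mathcal N(0,I)$. Put $a_t=\|v_t(x^*)\|/\sigma_t\le\mu_t$. Let $u_t$ be the unit vector in the direction of $v_t(x^*)$, or a fixed unit vector if $v_t(x^*)=0$. Given a continuous path $(Y_s)_{0\le s\le T}$ with $Y_0=0$, define recursively
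\[
y_t=\sum_{x\in X:\,U_{t,x}\le p_t}v_t(x)+\sigma_t\Big((Y_t-Y_{t-1})u_t+(I-u_tu_t^\top)Z_t\Big).
\]
Let $\mathcal F_s$ be generated by $\omega$ and the path up to time $s$. Then $p_t,a_t,u_t$ are $\mathcal F_{t-1}$-measurable.

We define two laws, under which $\omega$ has the same distribution. Under $\PP_0$, the path $Y$ is a standard Brownian motion independent of $\omega$. Under $\PP_1$, given $\mathcal F_{t-1}$, we draw $B_t\sim\mathrm{Bernoulli}(p_t)$, and on $[t-1,t]$ the path is a Brownian motion with drift $B_ta_t$. Since $\sigma_ta_tu_t=v_t(x^*)$, the transcript has its law on $X$ under $\PP_0$, and its law on $X\cup\{x^*\}$ under $\PP_1$. It is the same function of $(\omega,Y)$ in both cases. So it suffices to compare $\PP_0$ and $\PP_1$ on $\mathcal F_T$.

For $s\in(t-1,t]$, put
\[
M_s=\exp\Big(a_t(Y_s-Y_{t-1})-\tfrac12a_t^2(s-t+1)\Big),\qquad
\kappa_s=\frac{a_tp_tM_s}{1-p_t+p_tM_s}\in[0,a_t].
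\]
By the Cameron--Martin formula, the density $\Lambda_s$ of $\PP_1$ with respect to $\PP_0$ on $\mathcal F_s$ satisfies $\Lambda_0=1$ and $\Lambda_s=\Lambda_{t-1}(1-p_t+p_tM_s)$. Within a step, $dM_s=a_tM_s\,dY_s$. Therefore $d\Lambda_s=\kappa_s\Lambda_s\,dY_s$, and
\[
\Lambda_s=\exp\Big(\int_0^s\kappa_r\,dY_r-\tfrac12V_s\Big),\qquad V_s=\int_0^s\kappa_r^2\,dr .
\]

\paragraph{Step 2: comparison with a Gaussian pair.}
Let $\rho=\min\{T,\inf\{s:V_s\ge\mu^2\}\}$. Adjoin an independent standard normal variable $Z$, and set
\[
\Xi=\int_0^\rho\kappa_r\,dY_r+\sqrt{\mu^2-V_\rho}\,Z .
\]
Since $V_\rho\le\mu^2$, Novikov's criterion applies. For every real $z$,
\[
\E_0e^{z\Xi}=e^{z^2\mu^2/2}\,\E_0\exp\Big(z\int_0^\rho\kappa_r\,dY_r-\tfrac12z^2V_\rho\Big)=e^{z^2\mu^2/2}.
\]
Thus $\Xi\sim\mathcal N(0,\mu^2)$ under $\PP_0$, and $d\widetilde\PP=e^{\Xi-\mu^2/2}d\PP_0$ satisfies \eqref{eq:np}. Integrating out $Z$ shows that its density on $\mathcal F_T$ is $\Lambda_\rho$.

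On the event $E=\{V_T\le\mu^2\}$ we have $V_\rho=V_T$, and hence $\Lambda_\rho=\Lambda_T$ almost surely. So $\widetilde\PP(S\cap E)=\PP_1(S\cap E)$ for all $S\in\mathcal F_T$. Applying \eqref{eq:np} to $S\cap E$ gives
\begin{equation}\label{eq:stopped}
\PP_1(S)\le\Psi_\mu(\PP_0(S))+\PP_1(E^c),\qquad
\PP_0(S)\le\Psi_\mu(\PP_1(S))+\PP_0(E^c).
\end{equation}

\paragraph{Step 3: the probability of $E^c$.}
Call step $t$ \emph{aligned} if $p_t<1$ and $M_s>e^\gamma$ for some $s\in(t-1,t]$. For all $M>0$ and $p\in(0,1]$, we have $M/(1-p+pM)\le\max\{M,1\}$, and this ratio equals $1$ when $p=1$. A step that is not aligned therefore contributes at most $e^{2\gamma}p_t^2\mu_t^2$ to $V_T$. An aligned step contributes at most $m^2$. If $A$ is the number of aligned steps, then
\[
V_T\le e^{2\gamma}\nu^2+m^2A.
\]
Since $e^{4\gamma}-e^{2\gamma}\ge2\gamma$, the event $E^c$ requires $A\ge j:=\lceil2\gamma\nu^2/m^2\rceil$.

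Condition on $\mathcal F_{t-1}$ and suppose that $p_t<1$. Under either law, $\log M_s\le a_t\mathcal B_{s-t+1}+m^2/2$ for a standard Brownian motion $\mathcal B$. As $a_t\le m$ and $m^2\le\gamma$, alignment implies $\sup_{[0,1]}\mathcal B\ge\gamma/(2m)$. By the reflection principle, this has probability at most $e^{-\gamma^2/(8m^2)}$.

Successive conditioning and a union bound over sets of $j$ steps now give, under either law,
\[
\PP(E^c)\le\big(Te^{-\gamma^2/(8m^2)}\big)^j\le e^{-j\gamma^2/(16m^2)}\le e^{-\gamma^3\nu^2/(8m^4)}.
\]
The second inequality uses $\log T\le\gamma^2/(16m^2)$. Together with \eqref{eq:stopped}, this proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:release}}\label{app:release}
By Theorem~\ref{thm:clt} and \eqref{eq:mstar}, $W$ is $(\mu,\delta)$-GDP with $\delta\le e^{-K}=\beta\min\{\mu,1\}/(2J)$. The desired inequality is trivial for $S=\emptyset$ and $S=\mathcal G$. For any other $S\subset\mathcal G$, put $u=|S|/J$. Then $\min\{u,1-u\}\ge1/J$, so \eqref{eq:gap} gives $\delta+\beta u\le\beta\Psi_\mu(u)$.

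Let $q$ and $q'$ be the probabilities of $W\in S$ on two neighbors. By the concavity of $\Psi_\mu$,
\[
(1-\beta)q+\beta u\le(1-\beta)\Psi_\mu(q')+\delta+\beta u
\le(1-\beta)\Psi_\mu(q')+\beta\Psi_\mu(u)
\le\Psi_\mu\big((1-\beta)q'+\beta u\big).
\]
This is the $\mu$-GDP inequality for the mixed release.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Take $C_t=1$ and $\sigma_t=1/m$. Let $v_t(x)=0$ for $x\in X$ and $v_t(x^*)=e_1$. These vectors are gradients of linear losses. Put $k=\lceil9\mu^2/m^2\rceil$, so that $k\le T$, $k\le10\mu^2/m^2$ and $m\sqrt k\ge3\mu$. Fix distinct $w,w'\in\mathcal G$. Let $W=w$ if
\[
\frac m{\sqrt k}\sum_{t=1}^k\langle y_t,e_1\rangle\ge\lambda,
\]
and let $W=w'$ otherwise.

Let $q_0$ and $q_1$ be the probabilities that the mixed release equals $w$ on $X$ and on $X\cup\{x^*\}$. On $X$ the statistic is standard normal. On $X\cup\{x^*\}$, the extra record is sampled in all of the first $k$ steps with probability $p^k$. Therefore
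\[
q_0\le\Phi(-\lambda)+\beta/J=2\Phi(-\lambda),\qquad q_1\ge\tfrac12p^k\,\Phi(-\lambda+3\mu).
\]
The Gaussian tail bound gives $(\log\Phi)'(-s)\ge s$ for $s>0$. So $\log\Phi$ has slope at least $\lambda/2$ on $[-\lambda,-\lambda+3\mu]$. By the hypothesis on $m$, a shift by $\mu$ within this interval multiplies $\Phi$ by at least $e^{\mu\lambda/2}>(2/p)^k\ge2$. Hence $q_0\le\Phi(-\lambda+\mu)$, and
\[
q_1>\Phi(-\lambda+2\mu)\ge\Psi_\mu(q_0).
\]
The release is not $\mu$-GDP.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Part (i).}
Algorithm~\ref{alg:main} is a dynamic protocol whose coins include those of $R_h$ and $\tau$. Privacy follows from Corollary~\ref{cor:release}.

For utility, we may assume that the right side of \eqref{eq:general} is finite. Let $\E_t$ be the expectation given everything before the sampling in step $t$. Put $\bar g_t=\frac1N\sum_i\CL(g_{x_i};C_t)$ and $s_t=\theta_{t+1}-\theta_t$. Then $\E_ts_t=-\eta\bar g_t$. The sampling error, the Gaussian noise and the rounding error are centered and uncorrelated. The rounding error has a diagonal covariance with entries at most $h^2/4$. Thus
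\[
\E_t[s_t^\top Hs_t]\le\eta^2Q\Big(\|\bar g_t\|^2+\frac{(1-p_t)C_t^2}{p_tN}+\frac{d_H\sigma_t^2}{p_t^2N^2}\Big)+\frac{Qd_Hh^2}{4}.
\]
Write $a=\nabla L(\theta_t)$ and $e=\bar g_t-a$, so that $\|e\|\le b_t$. By $\eta Q\le\gamma$ and Young's inequality,
\begin{align*}
-\langle a,\bar g_t\rangle+\frac{\eta Q}2\|\bar g_t\|^2
&\le-\Big(1-\frac\gamma2\Big)\|a\|^2-(1-\gamma)\langle a,e\rangle+\frac\gamma2\|e\|^2\\
&\le-(1-\gamma)\|a\|^2+\frac{(1-\gamma)^2+\gamma^2}{2\gamma}\|e\|^2
\le-(1-\gamma)\|a\|^2+\frac{b_t^2}{2\gamma}.
\end{align*}
Substituting both bounds into \eqref{eq:smooth} gives
\[
\frac{\E_tL(\theta_{t+1})-L(\theta_t)}{\eta}\le-(1-\gamma)\|\nabla L(\theta_t)\|^2+\frac{b_t^2}{2\gamma}
+\frac{\eta Q}2\Big(\frac{(1-p_t)C_t^2}{p_tN}+\frac{d_H\sigma_t^2}{p_t^2N^2}\Big)+\frac{Qd_Hh^2}{8\eta}.
\]
Taking expectations and averaging over $t$ proves \eqref{eq:general}.

\paragraph{Part (ii): parameters and privacy.}
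With $\nu=e^{-2\gamma}\mu$, set
\begin{gather}
T=\Big\lceil\frac{2Q\Delta}{\gamma\alpha^2}\Big\rceil,\qquad
\eta=\frac{2\Delta}{\alpha^2T},\qquad
h^2=\frac{4\gamma\eta\alpha^2}{Qd_H},\qquad
\beta=\frac{\gamma\alpha^2}{G^2},\label{eq:par1}\\
D=\frac T\beta\Big(\eta G+\frac{\eta G\sqrt{Td}}{N\nu}+h\sqrt d\Big).\label{eq:par2}
\end{gather}
These determine $J=(2\lfloor D/h\rfloor+1)^d$, and then $K$ and $m_*$ through \eqref{eq:mstar}. Use the schedule
\begin{equation}\label{eq:par3}
p_t=p=\min\Big\{1,\ \max\Big\{\frac{G^2}{N\alpha^2},\frac{\nu}{m_*\sqrt T}\Big\}\Big\},\qquad
C_t=G,\qquad \sigma_t=\frac{pG\sqrt T}{\nu}.
\end{equation}
Then $\eta\le\gamma/Q$ and $\sum_tp^2\mu_t^2=\nu^2$. If $p<1$, then $\mu_t=\nu/(p\sqrt T)\le m_*$. So part~(i) applies.

\paragraph{Accuracy.}
We have $b_t=0$. The remaining terms of \eqref{eq:general} satisfy
\[
\frac\Delta{\eta T}=\frac{\alpha^2}2,\qquad
\frac{\eta Q}2\,\frac{(1-p)G^2}{pN}\le\frac{\gamma\alpha^2}2,\qquad
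\frac{\eta Q}2\,\frac{d_HG^2T}{N^2\nu^2}=\frac{e^{4\gamma}\alpha^2}2,\qquad
\frac{Qd_Hh^2}{8\eta}=\frac{\gamma\alpha^2}2 .
\]
For $\gamma\le1/20$ we have $e^{4\gamma}\le1+4.5\gamma$, and therefore
\[
\E\|\nabla L(\theta_\tau)\|^2\le\frac{1+3.25\gamma}{1-\gamma}\,\alpha^2\le(1+5\gamma)\alpha^2 .
\]
The bracket in \eqref{eq:par2} bounds $\E\|s_t\|$, so $\E\|\theta_\tau-\theta_1\|\le\beta D$. Every iterate lies in $\theta_1+h\mathbb Z^d$, so Markov's inequality gives $\PP(\theta_\tau\notin\mathcal G)\le\beta$. Hence $\widehat\theta\ne\theta_\tau$ with probability at most $2\beta$. Since $\|\nabla L\|\le G$ everywhere, this adds at most $2\beta G^2=2\gamma\alpha^2$, which proves \eqref{eq:rate}.

\paragraph{Gradient count.}
The expected number of gradients is
\[
pNT\le\frac{G^2T}{\alpha^2}+N\sqrt T\,\frac\nu{m_*},\qquad\text{where}\qquad
\frac\nu{m_*}=\max\Big\{\frac{4\nu\sqrt{\log(eT)}}\gamma,\ \frac{(8K)^{1/4}\sqrt\nu}{\gamma^{3/4}}\Big\}.
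\]
Fix $G,Q,\Delta,\gamma$. The condition $\alpha\le G$ gives $N\mu=\Omega(\sqrt{d_H})$, so $T=\Theta(\alpha^{-2})=\Theta(N\mu/\sqrt{d_H})$ and $\eta=\Theta(1)$. For $\mu\le\sqrt d$, each of $T$, $1/\mu$, $1/\beta$ and $D/h$ is bounded by a polynomial in $Nd$. Thus $K=O(d\log(2Nd))$, and
\begin{equation}\label{eq:ratio}
\nu/m_*=O\big(d^{1/4}\sqrt{\mu\log(2Nd)}\big).
\end{equation}
Substituting these estimates gives \eqref{eq:cost}.\qed

\subsection{Proof of Theorem~\ref{thm:vr}}\label{app:vr}
Take $\gamma=1/20$ and $\nu=e^{-2\gamma}\mu$. Put
\[
r=\frac{\sqrt d}{N\nu},\qquad S=\Big\lceil\Big(\frac{Q\Delta}{G^2r}\Big)^{2/3}\Big\rceil,\qquad A=G^2Sr^2 .
\]
Then $A\le(Q\Delta G)^{2/3}r^{4/3}+G^2r^2$ and $Q\Delta r/\sqrt S\le A$. We show that the squared gradient norm is at most $33A$ in expectation. If $2Sr^2>1$, then $G^2<2A$, and we output $\theta_1$.

\paragraph{The algorithm and its privacy.}
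Otherwise, set
\[
q=\Big\lfloor\frac1{r\sqrt{2S}}\Big\rfloor\ge1,\quad T=Sq,\quad \eta=\frac1{2Q},\quad
h=\frac{\sqrt{A/d}}Q,\quad \beta=\frac A{G^2},\quad D=\frac{7T\sqrt A}{Q\beta}.
\]
Define $\mathcal G$ as in Algorithm~\ref{alg:main} and $m_*$ by \eqref{eq:mstar}. Run $S$ phases of $q$ steps, with updates $\theta_{t+1}=\theta_t-\eta w_t$.
\begin{itemize}
\item In the first step of a phase, put $n_t=S$ and $C_t=G$. Use $v_t(x)=\CL(\nabla f(\theta_t,x);C_t)$ and $w_t=y_t/(p_tN)$.
\item In any other step, put $n_t=T$ and $C_t=Q\|\theta_t-\theta_{t-1}\|=\|w_{t-1}\|/2$. Use $v_t(x)=\CL(\nabla f(\theta_t,x)-\nabla f(\theta_{t-1},x);C_t)$ and $w_t=w_{t-1}+y_t/(p_tN)$.
\end{itemize}
In both cases,
\[
p_t=\min\Big\{1,\ \max\Big\{\frac1{Nn_tr^2},\frac{\nu}{m_*\sqrt{2n_t}}\Big\}\Big\},\qquad
\sigma_t=\frac{p_tC_t\sqrt{2n_t}}\nu .
\]
If $C_t=0$, we set $y_t=0$ without using the data, and count the step as having $\mu_t=0$. Finally, round a uniformly chosen iterate $\theta_\tau$ to the nearest point of $\theta_1+h\mathbb Z^d$. Replace the result by $\theta_1$ if it lies outside $\mathcal G$, and apply the $\beta$-mixed release.

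We have $p_t^2\mu_t^2\le\nu^2/(2n_t)$ and $\sum_t1/n_t\le2$. Also $\mu_t\le m_*$ whenever $p_t<1$. By Corollary~\ref{cor:release}, the output is $\mu$-GDP.

\paragraph{Accuracy.}
Under the assumptions, clipping changes no vector. Given the past, $y_t/(p_tN)$ is an unbiased estimate of $\frac1N\sum_iv_t(x_i)$, with mean squared error at most
\[
C_t^2\Big(\frac{1-p_t}{p_tN}+2n_tr^2\Big)\le3n_tr^2C_t^2 .
\]
All second moments are finite, by induction on $t$. Within a phase, $e_t=w_t-\nabla L(\theta_t)$ is a sum of martingale differences. Since $qTr^2\le1/2$,
\[
\sum_t\E\|e_t\|^2\le3AT+\tfrac34qTr^2\sum_t\E\|w_t\|^2\le3AT+\tfrac38\sum_t\E\|w_t\|^2 .
\]
Smoothness and $\eta=1/(2Q)$ give
\[
L(\theta_{t+1})\le L(\theta_t)-\frac\eta2\|\nabla L(\theta_t)\|^2-\frac\eta4\|w_t\|^2+\frac\eta2\|e_t\|^2 .
\]
Summing over $t$ and using $T\ge\sqrt S/(2\sqrt2\,r)$, we obtain
\[
\frac1T\sum_t\E\Big[\|\nabla L(\theta_t)\|^2+\tfrac18\|w_t\|^2\Big]\le\frac{4Q\Delta}T+3A\le15A .
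\]
In particular, $\E\|\theta_\tau-\theta_1\|\le\eta T\sqrt{120A}\le6T\sqrt A/Q$. Rounding moves the point by at most $\sqrt A/(2Q)$ and its gradient by at most $\sqrt A/2$. By Markov's inequality, the rounded point lies outside $\mathcal G$ with probability at most $\beta$. Hence
\[
\E\|\nabla L(\widehat\theta)\|^2\le2\cdot15A+2\cdot\frac A4+2\beta G^2\le33A .
\]

\paragraph{Gradient count.}
Each sampled record needs at most two gradients. The expected count is at most
\[
2N\sum_tp_t\le\frac4{r^2}+3N\sqrt T\,\frac\nu{m_*}.
\]
For fixed $G,Q,\Delta$, we have $r\le1$ and $T\le\sqrt S/r=O(r^{-4/3})$. For $\mu\le\sqrt d$, each of $T$, $1/\mu$, $1/\beta$ and $D/h$ is again bounded by a polynomial in $Nd$, so \eqref{eq:ratio} holds. The count is therefore
\[
\widetilde O\Big(\frac{N^2\mu^2}d+N\Big(\frac{N\mu}{\sqrt d}\Big)^{2/3}d^{1/4}\sqrt\mu\Big)
=\widetilde O\Big(\frac{N^2\mu^2}d+N^{5/3}\mu^{7/6}d^{-1/12}\Big),
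\]
as claimed.\qed

\end{document}
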